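# Limits of Conservatism Control for Robust Optimization by Adjustable Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjustable regret criterion of Lan (2021) controls conservatism by one parameter, which is chosen to optimize a performance guarantee as a proxy for the expected reward. This paper determines how much a better choice can achieve in polynomial time, for one-way trading over an explicit finite set of price paths in a range $[m,M]$ with $m>0$. Policies are exactly optimal for the criterion, and are selected either by the principle of optimality or for the highest expected reward. With one good, the best parameter can be computed in polynomial time, provided that ties under the first rule are broken toward selling. With a second good of arbitrarily small weight, it is NP-hard to beat the long-horizon closed-form guarantee by any fixed margin, even if the true scenario is known and some parameter earns nearly the ex post optimal reward. Hence, unless P = NP, the best additive error is exactly $(M-m)/e$, and the best approximation ratio is exactly the long-horizon competitive ratio of one-way trading. Both are attained without any tuning.

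## 1. Introduction.

Robust optimization protects a decision against every scenario in an uncertainty set, often at a high cost in the scenarios that actually occur. Lan (2021) addresses this by adjustable regret minimization (ARM), in which a policy minimizes the worst value of $\beta r^*-r$. Here $r$ is the reward, $r^*$ is the ex post optimal reward, and $\beta$ controls conservatism. Suitable values of $\beta$ recover the maximin, relative regret and absolute regret criteria, and convexity is preserved for every value.

What remains is to choose $\beta$. Lan's ideal is the robust optimal performance (ROP) choice, which maximizes the expected reward of the resulting policy. A simpler target is the reward in one typical scenario, but he remarks that even this may be difficult. He therefore chooses the $\beta$ with the optimal performance guarantee (OPG), and leaves better methods for future research. His test case is one-way trading, studied earlier under the competitive ratio by El-Yaniv et al. (2001) and under absolute regret by Wang et al. (2016). There the policy becomes steadily more aggressive as $\beta$ grows, and OPG is often close to ROP in simulation.

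One-parameter problems can be complicated in general. Solution paths may have exponentially many pieces in linear programming (Murty, 1980) and in the Lasso (Mairal and Yu, 2012). The closest earlier results are that bilevel linear programming is NP-complete with one upper-level variable (Sugishita and Carvalho, 2025; Ketkov and Prokopyev, 2025), and that tuning a Lasso penalty to zero validation error is NP-complete (Sharma, 2026). These results do not identify the best guarantee attainable in polynomial time. Nor do they apply directly to ARM, where the coefficient of $\beta$ in each scenario is dictated by the rewards.

This paper finds the exact limit for one-way trading of several goods over a finite set of scenarios. With rewards normalized to $[0,1]$, let $g$ be the inverse of $x\mapsto x-x\ln x$. This curve is the OPG of Lan's solution in the long-horizon limit, and it is familiar from the prophet inequalities of Hill and Kertz (1983).

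The contributions are as follows.

(i) If the typical scenario has ex post optimal reward $r$, a closed-form $\beta$ earns $g(r)$ in it. With two goods, it is NP-hard to earn $g(r)+\varepsilon$, even if some $\beta$ earns $r-\varepsilon$. This holds under the principle of optimality, and also when ties are resolved in the trader's favor.

(ii) Unless P = NP, the untuned absolute and relative regret parameters are optimal polynomial-time approximations to ROP, in the additive and multiplicative senses respectively.

(iii) Two goods are the fewest possible, since one good allows exact tuning in polynomial time under the tie-breaking rules of Theorem 2. With two goods, under the principle of optimality, the reward can swing between almost nothing and almost everything exponentially often as $\beta$ varies.

The construction borrows two ideas. Repeated reflection gives short descriptions of polygons with many sides (Ben-Tal and Nemirovski, 2001; Kaibel and Pashkovich, 2011), and of fine approximations to the parabola (Yarotsky, 2017). Truth assignments can be encoded by residues modulo primes (Stockmeyer and Meyer, 1973). The new work is to implement these with two stocks that can only decrease, with benchmarks that must be actual maximum prices, and with a loss that matches $g$ exactly.

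Section 2 formulates the problem. Section 3 gives the attainable guarantees and states the matching lower bound, which is proved in Section 4. Section 5 concludes.

## 2. Formulations.

A trader holds amounts $Q_1,\dots,Q_K>0$ of divisible goods, with $\sum_iQ_i=1$. A scenario $\zeta$ is a path of $T$ price vectors with entries in $[m,M]$. The uncertainty set $\mathcal U$ is an explicit list of rational paths. In each period the prices are revealed and the trader sells any part of the stock, and in the last period all that remains is sold. Let $r(\pi,\zeta)$ be the revenue of a nonanticipative policy $\pi$, and let $r^*(\zeta)$ be the revenue from selling each good at its highest price. For real $\beta$, a policy is *optimal* if it attains
$$D(\beta)=\min_\pi\max_{\zeta\in\mathcal U}\ \beta r^*(\zeta)-r(\pi,\zeta).\tag{1}$$
This is a linear program of polynomial size.

Adding a constant to all prices of one good does not change the optimal policies, nor does multiplying all prices by a positive constant. An instance can thus be *normalized* to have one unit of each good, with good $i$ priced in $[0,Q_i]$. The number $Q_i$ is called its weight. Results are stated in this form unless $m$ and $M$ are mentioned.

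Let $\mu$ be a rational distribution on $\mathcal U$. As optimal policies need not be unique, two conventions are considered.

- The *recursive convention* is the principle of optimality adopted by Lan (2021): the policy must be optimal after every history.
- The *favorable convention* selects an optimal policy with the highest expected reward under $\mu$, in the spirit of Iancu and Trichakis (2014).

Let $R(\beta)$ be the expected reward of the selected policy. The *tuning problem* is to maximize $R(\beta)$ over real $\beta$. This is the ROP problem, and it is the typical-scenario problem when $\mu$ is a point mass.

The prefixes of the paths form a tree, with a dummy root if needed. Let $p_v$ be the price vector at node $v$. For $\beta>0$, divide stocks and regrets by $\beta$, so that each initial *scaled stock* is $1/\beta$. Excluding earlier revenue, the least worst-case scaled regret from $v$ with scaled stock $y$ is
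$$V_v(y)=\begin{cases}r^*_v-p_v\cdot y&\text{at a leaf,}\\[2pt] -p_v\cdot y+\min_{0\le y'\le y}W_v(y')&\text{otherwise,}\end{cases}\qquad W_v(y')=p_v\cdot y'+\max_cV_c(y'),\tag{2}$$
where $c$ ranges over the children of $v$. These functions are convex, piecewise linear and independent of $\beta$. Under the recursive convention, the trader keeps a minimizer $y'$ at every node.

It is convenient to allow *extended trees*. Their leaves may have different depths, siblings may have equal prices, and a good may be *closed* at an internal node. A closed good has no price there and cannot be sold, so $y'_i=y_i$ in (2).

**Lemma 1.** *An extended tree can be turned into an ordinary instance in polynomial time, without changing $r^*$ or the rewards under either convention. The new prices of each good can be taken from any given interval below its existing prices.*

*Proof:* Insert on each edge a node where all goods are closed. Give the closed goods prices from the stated intervals, making the inserted siblings distinct. Pad short paths by repeating their last prices. Postponing a sale from a formerly closed market to the leaf strictly increases revenue in every scenario through that node. Hence $D$ and the best reward of an optimal policy are unchanged, and a policy under the recursive convention never makes such a sale. ∎

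## 3. Theoretical Analysis.

### 3.1. Attainable Guarantees.

Let $g:[0,1]\to[0,1]$ be the continuous increasing inverse of $x\mapsto x-x\ln x$. For $0<r<1$ and $\beta>0$,
$$\beta\,(r-e^{-1/\beta})\le g(r),\quad\text{with equality if }e^{-1/\beta}=g(r).\tag{3}$$
Indeed, (3) rearranges to $1-s\le-\ln s$ with $s=e^{-1/\beta}/g(r)$.

For one good with unrestricted price paths, Lan (2021) obtains $D(\beta)=\beta(1-1/(\beta T))_+^T$, which increases to $\beta e^{-1/\beta}$ as $T\to\infty$. So $g$ is the OPG of this limit. The next result is a routine extension, proved by the usual threshold policy.

**Theorem 1.** *For any number of goods and any $\beta>0$, every optimal policy satisfies*
$$r(\pi,\zeta)\ge\beta\,(r^*(\zeta)-e^{-1/\beta})\qquad\text{for all }\zeta\in\mathcal U.$$
*Thus, if $\bar r=E_\mu r^*\in(0,1)$, then $\beta=-1/\ln g(\bar r)$ gives $R(\beta)\ge g(\bar r)$.*

*Proof:* Index the stock of good $i$ by $s\in(0,1]$. Sell portion $s$ when the price first reaches $Q_ie^{-s/\beta}$, or at the end if it never does. If the highest price is $Q_ih$, the revenue is at least
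$$Q_i\int_0^1e^{-s/\beta}\,\mathbf 1\{e^{-s/\beta}\le h\}\,ds\ \ge\ Q_i\beta\,(h-e^{-1/\beta}).$$
Summing over the goods gives $D(\beta)\le\beta e^{-1/\beta}$, which is the first claim. The second follows by taking expectations and applying (3). ∎

With one good there is no need for a proxy.

**Theorem 2.** *With one good, the tuning problem is solvable in polynomial time under the favorable convention, and under the recursive convention with ties broken toward selling. In the latter case, the stock kept at each node is nondecreasing in $\beta\ge0$.*

*Proof:* For the recursive convention, let $\theta_v$ be the least minimizer of $W_v$ on $[0,\infty)$, or $\infty$ if there is none. It is found by linear programming. For $\beta>0$, a trader arriving with stock $q$ keeps $\min(q,\beta\theta_v)$. The stock kept at $v$ is therefore $\min(1,\beta\theta)$, where $\theta$ is the least threshold on the path to $v$. So it is monotone in $\beta$, and $R$ is piecewise linear with breakpoints among the numbers $1/\theta_v$.

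At $\beta=0$ each $W_v$ is replaced by a linear function with its final slope, which gives the limit of this policy. Negative $\beta$ is handled in the same way, using $|\beta|$ and $-r^*$. It suffices to evaluate $R$ at zero and at the breakpoints.

For the favorable convention, note that a maximum of convex piecewise linear functions has no more pieces than they have in total. The minimization in (2) adds at most one. Hence $D$ has a number of pieces linear in the size of the tree, and they can be listed by the parametric method of Eisner and Severance (1976). On each piece, maximizing expected reward over $(\beta,\pi)$ with all regrets at most $D(\beta)$ is a linear program. ∎

### 3.2. Limits of Conservatism Control.

The main result is that Theorem 1 cannot be improved efficiently once a second good is present, however small its weight.

**Theorem 3.** *Fix $r\in(0,1)$, $\varepsilon>0$ and either convention. From a 3-CNF formula one can construct in polynomial time a two-good instance with $Q_2\le\varepsilon$, and a scenario $\zeta^*$ with $|r^*(\zeta^*)-r|\le\varepsilon$, such that for the point mass at $\zeta^*$:*

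*i. If the formula is satisfiable, then $R(\beta)\ge r-\varepsilon$ for some rational $\beta>0$.*

*ii. Otherwise, $R(\beta)\le g(r)+\varepsilon$ for every real $\beta$.*

*Any rational $\beta$ with $R(\beta)>g(r)+\varepsilon$ yields a satisfying assignment in polynomial time. Under the recursive convention, these claims hold however ties are broken.*

The proof is in Section 4. Since $g(r)/r\to0$ as $r\downarrow0$, no constant approximation ratio is possible for normalized prices unless P = NP. For prices in $[m,M]$ with $m>0$, let $\gamma\in(0,1)$ be the root of
$$\gamma(M-m)e^{-1/\gamma}=(1-\gamma)m.$$
This is the long-horizon competitive ratio of El-Yaniv et al. (2001), written as a number below one. For the range $[60,120]$ in Lan's experiments, $\gamma\approx0.78$.

**Corollary 1.** *Fix rational $0<m<M$ and either convention. Every instance with prices in $[m,M]$ satisfies*
$$R(1)\ge\sup_\beta R(\beta)-\frac{M-m}{e},\qquad R(\gamma)\ge\gamma\sup_\beta R(\beta).$$
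*Unless P = NP, no polynomial-time choice of $\beta$ guarantees a smaller additive constant or a larger ratio, even for two goods and a point mass.*

*Proof:* In the original units, Theorem 1 gives a reward of at least $r^*-(M-m)/e$ at $\beta=1$, and at least $\gamma r^*$ at $\beta=\gamma$. No policy earns more than $r^*$.

For $\beta\in\{1,\gamma\}$, choose $r$ with $g(r)=e^{-1/\beta}$. By the equality case of (3), the normalized reward $g(r)$ meets the corresponding bound exactly when $r^*=r$. Apply Theorem 3 with this $r$ and a small $\varepsilon$. On a satisfiable formula, an algorithm with a better constant would earn more than $g(r)+\varepsilon$, and so would find a satisfying assignment. ∎

The construction also gives an unconditional result, in contrast with the monotonicity in Theorem 2. Its proof is in Section 4.4.

**Corollary 2.** *Fix $\varepsilon>0$ and the recursive convention. For every $N\ge1$ there is a two-good instance with $O(N)$ scenarios and periods, a point mass $\mu$, and values $\beta_1>\dots>\beta_{2^N}>0$, such that $R(\beta_t)\ge1-\varepsilon$ for odd $t$ and $R(\beta_t)\le\varepsilon$ for even $t$.*

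These limits concern exactly optimal policies. The hard prices have polynomially many bits but exponentially small differences, so strong NP-hardness is not claimed.

Exactness cannot simply be dropped. Since $0\le r^*\le1$, moving $\beta$ by $\delta$ moves $D$ and the worst regret of any policy in the same direction, each by at most $\delta$. An optimal policy is thus $\delta$-optimal at a neighboring point of a grid with step $\delta$. On a bounded range of $\beta$, one linear program per grid point therefore finds a $\delta$-optimal policy that earns at least every $R(\beta)$ in that range. Such a policy uses $\mu$ directly in its decisions, rather than only through $\beta$.

## 4. Two-good Trading.

The hard instances have two parts. A *ladder* of rising prices limits the revenue to about $g(r)$, unless the trader takes a particular opportunity. A *gate* lets that opportunity be taken only when $1/\beta$ encodes a satisfying assignment.

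Fix integers $n\ge4$ and $2\le k\le n-1$, and put
$$h=\frac kn,\qquad \bar g=g\!\left(\frac{k+1}{n+1}\right)+\frac1n.$$
Each good has one unit of stock, and the scaled stocks are written $(u,z)$. Extended trees and slightly negative prices are used until Section 4.4.

### 4.1. Building Blocks.

The ladder has nodes $L_1,\dots,L_n$, with good 1 priced $i/n$ at $L_i$. The node $L_n$ is a leaf. For $i<n$, the children of $L_i$ are $L_{i+1}$ and a *crash* leaf with good 1 priced $0$. Good 2 is closed at internal nodes and priced $0$ at leaves. Before $L_1$, good 2 is closed and good 1 is never priced above $1/n$.

Write $V_i(u)$ for the value at $L_i$, and let $\theta_i=\sum_{j=i+1}^n1/j$. The path to $L_n$ shows that $V_i(u)\ge1-u$.

**Lemma 2.** *For $i<n$, the function $W_{L_i}$ strictly decreases up to $\theta_i$ and strictly increases afterwards. Let $\beta>0$. Any policy that reaches $L_1$ with $u\le1/\beta$ and is optimal from there keeps $\min(u,\theta_i)$ at $L_i$. Its actual revenue at $L_1,\dots,L_k$ is at most $\bar g$.*

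*Proof:* By backward induction, $V_i$ has slopes at most $-i/n$ and equals $\frac in(1+\theta_i-u)$ for $u\ge\theta_i$. This is clear for $i=n$. Given the claim for $i+1$, one has $V_{i+1}(\theta_i)=i/n$. Thus
$$W_{L_i}(u)=\tfrac in u+\max\{\tfrac in,V_{i+1}(u)\}$$
has the stated shape, and (2) gives the claim for $i$.

The minimizer is unique, and the child $L_{i+1}$ attains the maximum there. A policy optimal from $L_i$ must therefore keep that minimizer and remain optimal from $L_{i+1}$.

Index the scaled stock by $s\in(0,u]$. A portion sold at $L_i$ with $i\ge2$ has $s\le\theta_{i-1}\le\ln(n/(i-1))$, so its price is at most $e^{-s}+1/n$. This bound also holds at $L_1$. If anything is sold by $L_k$, the revenue is therefore at most
$$\beta\int_{\theta_k}^{1/\beta}\left(e^{-s}+\tfrac1n\right)ds\le\beta\,(e^{-\theta_k}-e^{-1/\beta})+\tfrac1n\le\bar g,$$
by (3) and $\theta_k\ge\ln((n+1)/(k+1))$. ∎

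The gate is first built from *free trees*. These are extended trees in which each leaf carries an arbitrary benchmark in place of $r^*_v$ in (2). A free tree with value $V$ *represents* $\varphi$ on $[0,w]$ with *reserve* $b$ if, for every $z\in[0,w]$:

- $V(u,z)\ge\varphi(z)$ for all $u\ge0$;
- for $u\ge b$, some policy attains regret $\varphi(z)$ and brings at least one unit of good 1 to every leaf.

**Lemma 3.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, integer-valued at integers and linear between consecutive integers. Suppose that $\varphi(0)=0$ and that $\varphi(t)-t^2$ is even with integer period $a\ge1$. Then for every $\ell\ge0$, a free tree with $a+2\ell$ leaves represents $\varphi$ on $[0,2^\ell a]$ with reserve $\ell+1$. It can be built in time polynomial in $a$ and $\ell$.*

The proof is in Appendix A. Each two extra leaves double the range, by making the trader reflect the stock of good 2 about a midpoint.

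A *periodic system* consists of sets $S_1,\dots,S_J$ of odd integers, where $S_j=-S_j$ and $S_j$ has an even period $a_j$, together with a common multiple $P$ of the periods. Let $S=\bigcap_jS_j$. A real number is *marked* if its distance from some element of $S$ is less than one. Put
$$\Delta=\frac1{nP},\qquad\eta=\frac{\Delta}{4n}.$$

**Lemma 4.** *Let $v$ be a node where good 1 is priced $p$. Suppose that, up to and including $v$, good 2 is closed and the highest price of good 1 is $\hat p\le p+1-1/n$. One can construct subtrees below $v$, called the gate, and a rational $\sigma\in(0,\eta/2]$, with the following properties. Here $G(u,z)=pu+\max_cV_c(u,z)$, with $c$ ranging over the roots of these subtrees.*

*i. In the gate, good 1 is priced in $[p-\eta,\hat p+2\eta]$ and good 2 in $[0,\eta]$. One subtree is a single leaf with prices $(p',0)$, where $p'<p$.*

*ii. $G(u,z)\ge\hat p+\sigma(2-z)_+$ for all $u,z\ge0$.*

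*iii. If $z/\Delta$ is unmarked, $G(\cdot,z)$ strictly increases on $[\eta,\infty)$.*

*iv. If $z/\Delta\in S$ and $0<z\le2n$, $G(\cdot,z)$ strictly decreases on $[0,2n]$.*

*For fixed $n$, the gate has $O(\sum_ja_j+J\log P)$ nodes and is built in time polynomial in this quantity.*

The proof is in Appendix B. The gate is an extended tree whose benchmarks are the true values of $r^*$.

### 4.2. Recursive Convention.

Take the ladder with root $L_1$. Give $L_k$ a third child $v$, where good 1 is priced $p=1/n$ and good 2 is closed. Attach the gate to $v$, with $\hat p=h$.

Give $v$ one more child $v^+$, with prices $(p,\sigma)$. With $\omega=\Delta/2$, the children of $v^+$ are three leaves priced
$$\big(p-\sigma\omega/8,\ \sigma(1+\omega)\big),\qquad\big(p+\sigma/4,\ 0\big),\qquad(h,\ 0).$$
Let $\zeta^*$ end at the last of these, so that $r^*(\zeta^*)=h+\sigma$. Let $\mu$ be the point mass at $\zeta^*$.

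**Lemma 5.** *Under the recursive convention, with any tie-breaking:*

*i. If $\beta\le0$ or $1/(\beta\Delta)$ is unmarked, then $R(\beta)\le\bar g+3/n$.*

*ii. Let $\beta=1/(\Delta t)$ with $1\le t\le P$. Then $R(\beta)\ge h$ if $t\in S$, and $R(\beta)\le3/n$ if $t$ is unmarked.*

*Proof:* Suppose first that $\beta\le0$. The crash after $L_1$ has the least $r^*$, namely $1/n$. Keeping $q>0$ of good 1 at $L_1$ gives regret $(\beta-1+q)/n$ in that scenario. Selling it all gives regret at most $(\beta-1)/n$ in every scenario. So it is all sold, and $R(\beta)\le1/n+\eta$.

Now let $\beta>0$. Selling all of good 1 at $v$ shows that
$$V_v(u,z)\le h+3\eta-u/n\le\max(h,1-u)\le\max(h,V_{k+1}(u)).$$
The middle inequality follows from $3\eta\le1/n^2$ and $h\le1-1/n$, by considering $u\ge1/n$ and $u\le1/n$ separately. Hence $v$ changes none of the functions $W_{L_i}$, and the sales on the ladder are those of Lemma 2. Good 2 reaches $v^+$ unsold, with $z=1/\beta$.

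Selling everything at $v^+$ shows that $pu+V_{v^+}(u,z)\le h+\sigma(1+\omega-z)$. This is at most $G(u,z)$ by Lemma 4(ii), so $W_v=G$. At $v^+$, the third leaf is dominated by the second, and
$$W_{v^+}(u',z')=h+\sigma+\sigma\max\{\omega(1-z')+\omega u'/8,\ \ z'-u'/4\}.\tag{4}$$

Suppose that $z/\Delta$ is unmarked. By Lemma 4(iii), at most $\eta$ scaled units of good 1 are kept at $v$. If $z\le\omega/2$, the first entry in (4) is the maximum on the whole feasible set, so all of good 1 is sold at $v^+$. If $z>\omega/2$, the actual stock kept is at most $\beta\eta<2\eta/\omega=1/n$.

In either case, good 1 earns at most $1/n$ at the last leaf and at most $1/n$ at $v$ and $v^+$ together. Good 2 earns at most $\eta$. Adding the ladder revenue proves (i). If also $z\le\Delta P=1/n\le\theta_k$, nothing is sold on the ladder, which proves the second claim of (ii).

Finally, let $z=\Delta t$ with $t\in S$ and $1\le t\le P$. Nothing is sold on the ladder, nor at $v$ by Lemma 4(iv). So $v^+$ is reached with stock $(z,z)$, where $z\ge2\omega$. Averaging the entries of (4) with weights in the ratio $1:\omega$ bounds their maximum below by
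$$\frac{\omega(1-u'/8)}{1+\omega}.$$
This bound strictly decreases in $u'$. It is attained at $u'=z$ by
$$z'=\frac{\omega+\omega z/8+z/4}{1+\omega}\le z.$$
Every minimizer thus keeps all of good 1, which is then sold at price $h$. ∎

### 4.3. Favorable Convention.

Favorable tie-breaking could exploit the slack in the previous instance, so the gate is now placed before the ladder. The root $v$ has good 1 priced $p=\hat p=-1/n$ and good 2 closed. Its children are the subtrees of the gate and $L_1$. Let $\mu$ be the point mass at the scenario $\zeta^*$ that climbs to $L_k$ and then crashes. Thus $r^*(\zeta^*)=h$.

**Lemma 6.** *If $\beta\le0$ or $1/(\beta\Delta)$ is unmarked, every optimal policy earns at most $\bar g$ in $\zeta^*$. If $S\ne\emptyset$, then for some rational $\beta>0$ an optimal policy earns $h$ in $\zeta^*$.*

*Proof:* For $\beta\le0$, the single leaf of Lemma 4(i) has the least $r^*$, namely $p$. Keeping $q>0$ of good 1 at the root gives regret $\beta p-p+(p-p')q$ there. Selling it all gives regret at most $\beta p-p$ everywhere. So it is all sold, at a negative price.

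For $\beta>0$, put $z=1/\beta$ and $\Lambda(u)=V_1(u)-u/n$. An optimal policy keeps a minimizer $u'\in[0,z]$ of $W_v=\max(G(\cdot,z),\Lambda)$.

Suppose that $z/\Delta$ is unmarked. Then $\Lambda(u')\ge G(u',z)$, for the following reasons.

- If $u'>\eta$ and the inequality failed, a slight reduction of $u'$ would lower $W_v$, by Lemma 4(iii).
- If $u'\le\eta$, then $\Lambda(u')\ge1-2\eta$, whereas the price bounds of Lemma 4(i) give $G(u',z)\le\hat p+4\eta<1-2\eta$.

The ladder thus attains the worst regret, so the policy must be optimal from $L_1$. By Lemma 2 it earns at most $\bar g$ in $\zeta^*$.

If $S\ne\emptyset$, periodicity gives $z\in[n+1,n+2]$ with $z/\Delta\in S$. Take $\beta=1/z$. By Lemma 4(iv), every policy has scaled worst regret at least $z/n+G(z,z)$. By Lemma 4(ii), this quantity is at least $(z-1)/n\ge1$.

Consider the policy that keeps everything at the root and acts optimally in the gate. On the ladder it waits until $L_k$, where it sells all of good 1. It attains the lower bound in the gate, and its scaled regret on the ladder is at most $1$. It is therefore optimal, and it earns $h$ in $\zeta^*$. ∎

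### 4.4. Reduction.

*Proof of Theorem 3:* Assign distinct odd primes, the smallest available, to the variables of the formula. An odd integer encodes the assignment in which a variable is true exactly when its prime divides that integer.

Let $S_j$ be the set of odd integers that satisfy clause $j$. It is symmetric, and its period $a_j$ can be taken as twice the product of at most three primes, which is polynomially bounded. Let $P$ be twice the product of all the primes. Every assignment is encoded in $[1,P]$ by the product of the primes of its true variables. Thus $S$ meets $[1,P]$ if the formula is satisfiable, and $S$ is empty otherwise.

Build the tree of Section 4.2 or 4.3. By Lemmas 5 and 6, a satisfiable formula allows a reward of at least $h$. Conversely, a reward above $\bar g+3/n$ requires $\beta>0$ with $1/(\beta\Delta)$ marked. The nearest odd integer then encodes a satisfying assignment.

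Apply Lemma 1, with new prices in $[-2/n,-3/(2n)]$ for good 1 and $[-1/n,-1/(2n)]$ for good 2. The two goods are then priced in $[-2/n,1]$ and $[-1/n,1/n]$. Normalizing these ranges gives $Q_2=2/(n+4)$ and maps each reward $x$ to $(nx+3)/(n+4)$.

Take $k=\lfloor rn\rfloor$. As $n\to\infty$, one has $h\to r$ and $\bar g\to g(r)$, while $\sigma$ and the normalization errors vanish uniformly in the formula. A constant $n$ depending only on $r$ and $\varepsilon$ therefore gives all the claims. ∎

*Proof of Corollary 2:* Use Section 4.2 with $k=n-1$ and $P=2^N$. Let $J=1$, with $S_1$ the set of all odd integers and $a_1=2$. For fixed $n$, the tree has $O(N)$ nodes. Put $\beta_t=1/(\Delta t)$ for $t=1,\dots,P$. Even integers are unmarked, so Lemma 5(ii) gives rewards of at least $1-1/n$ for odd $t$ and at most $3/n$ for even $t$. Normalize as above, with $n$ large. ∎

## 5. Conclusion.

For one-way trading over finite scenario sets, the guarantee $g$ behind the OPG framework is the exact worst-case limit of efficient conservatism control, unless P = NP. One good allows exact tuning. A second good of negligible weight makes it hard to improve on $g$ by any fixed margin, under both conventions considered. Any general improvement must therefore use additional structure in the prices, or give up exact ARM optimality.

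The construction needs long horizons and very fine prices. The thresholds for a fixed horizon with many goods, and for prices on a polynomial grid, are left open.

## Appendix A. Proof of Lemma 3

*Proof:* Use induction on $\ell$. For $\ell=0$, take a root with good 1 priced $0$ and good 2 closed. For each of the $a$ affine pieces $d+sz$ of $\varphi$ on $[0,a]$, add a leaf with prices $(0,-s)$ and benchmark $d$. By convexity, this represents $\varphi$ with reserve $1$.

Suppose that $F$ represents $\varphi$ on $[0,w/2]$ with reserve $b\ge1$, where $w$ is a multiple of $a$. The function $\varphi$ is even and convex, so it is nonnegative and nondecreasing on $[0,\infty)$. The hypotheses also make the convex function $\varphi(z)-wz$ symmetric about $w/2$, and hence nonincreasing on $[0,w/2]$. Moreover,
$$V_F(u,z)\ge\varphi(\min(z,w/2))\qquad\text{for all }u,z\ge0.\tag{A.1}$$
For $z>w/2$, this follows from convexity along the segment from $(b,0)$ to $(u,z)$. Indeed, $V_F$ is $0$ at the first point, and at least $\varphi(w/2)\ge0$ where the second coordinate is $w/2$.

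Put $\alpha=w^2/2$ and $B=w^2b$. Form a new root with good 1 priced $0$ and good 2 closed. It has two children:

- a leaf with prices $(\alpha,-w)$ and benchmark $B$;
- a node with good 1 closed and good 2 priced $0$.

The latter node also has two children:

- a leaf with prices $(\alpha,w)$ and benchmark $B+w^2$;
- a copy of $F$ with all prices of good 1 lowered by $\alpha$.

By (2), the new tree has value
$$\min_{0\le u'\le u,\ 0\le z'\le z}\ \max\big\{B+w\max(z,w-z')-\alpha u',\ \ V_F(u',z')+\alpha u'\big\}.\tag{A.2}$$

Fix $z\in[0,w]$ and let $\hat z=\min(z,w-z)$. By (A.1), the average of the two entries is at least
$$\tfrac12\big[B+w\max(z,w-z')+\varphi(\min(z',w/2))\big].$$
As a function of $z'$, this is nonincreasing on $[0,\hat z]$ and nondecreasing on $[\hat z,z]$. By the symmetry noted above, its minimum is
$$\tfrac12\big[B+w^2+\varphi(\hat z)-w\hat z\big]=\tfrac12\big[B+w^2+\varphi(z)-wz\big].\tag{A.3}$$

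To attain it, choose
$$z'=\hat z,\qquad u'=b+\frac{w(w-\hat z)-\varphi(\hat z)}{w^2}.$$
Since $0\le\varphi(\hat z)\le w\hat z\le w(w-\hat z)$, one has $u'\in[b,b+1]$. Thus $V_F(u',\hat z)=\varphi(\hat z)$, and both entries in (A.2) equal (A.3). The choice is feasible for $u\ge b+1$. Continuing with the policy of $F$, it brings at least one unit of good 1 to every leaf.

Finally, double all prices and benchmarks, lower all prices of good 2 by $w$, and lower all benchmarks by $B+w^2$. This turns (A.3) into $\varphi(z)$, so the tree represents $\varphi$ on $[0,w]$ with reserve $b+1$.

Each step adds two leaves, doubles the existing data, and adds numbers of size $O(w^2b)$. All data therefore have $O(1+\ell+\log a)$ bits. ∎

## Appendix B. Proof of Lemma 4

*Proof:* The gate is built as a family of free trees, whose benchmarks are then realized by prices.

**Free trees.** Let $\varphi_0$ interpolate $t^2$ linearly at the integers, and let $\psi_j$ interpolate the indicator of $S_j$. Put $\varphi_j=\varphi_0-\psi_j$ for $j\ge1$.

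The second differences of $\varphi_0$ equal $2$ and those of $\psi_j$ are at most $2$, so $\varphi_j$ is convex. All of $\varphi_0,\dots,\varphi_J$ satisfy Lemma 3, with $a_0=1$, and so are nonnegative. Since the sets contain only odd integers, $\psi=\min_{j\ge1}\psi_j$ equals $1$ on $S$ and vanishes at every unmarked point.

Let $Z=4n$, $\ell=\lceil\log_2(Z/\Delta)\rceil$ and $\eta_0=\eta/(\ell+1)$. Take the trees of Lemma 3, and divide the prices of good 1 by $\eta_0$ and those of good 2 by $\Delta$. For $z\le Z$, tree $j$ now has value at least $\varphi_j(z/\Delta)$. For $u\ge\eta$, this value is attained by a policy that brings at least $\eta_0$ of good 1 to every leaf.

Let $A\ge(Z/\Delta)^2$ be an integer of polynomial length that bounds all their prices and benchmarks in absolute value. Put
$$C=2AZ,\qquad\sigma=\frac{\eta\eta_0}{3C}.$$
Transform the trees as follows.

- A price $x$ of good 1 becomes $p+\sigma(x+1/Z)$ in tree $0$, and $p+\sigma(x-1/Z)$ in the others.
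- A price $x$ of good 2 becomes $\sigma(x+4A)$.
- A benchmark $x$ becomes $\hat p+\sigma(x+C)$.

Attach these trees to $v$, together with a single leaf priced $(p-\sigma/Z,0)$, whose true benchmark is $\hat p$. For $z\le Z$, writing $t=z/\Delta$ and $H=4A(2n-z)$, the result is
$$G(u,z)\ge\hat p+\sigma\max\Big\{H+\varphi_0(t)-\frac uZ,\ \ H+\varphi_0(t)-\psi(t)+\frac uZ,\ \ \frac uZ\Big\},\tag{B.1}$$
with equality for $u\ge\eta$.

**Realizing the benchmarks.** Consider a leaf of one of the transformed free trees. Let $(p_1,p_2)$ be its prices, $\hat p_1$ the highest price of good 1 on its path, and $\rho$ its true ex post optimal reward.

In these trees, good 1 is priced within $2\sigma A$ of $p$, and good 2 is priced in $[0,5\sigma A]$. Hence $\hat p\le\rho\le\hat p+7\sigma A$. The prescribed benchmark is within $\sigma A$ of $\hat p+\sigma C$, and $C\ge32A$. It therefore equals $\rho+d$ with $0<d\le2\sigma C$.

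Replace the leaf by a node with good 1 priced $p_1$ and good 2 closed. Give it two leaves with true benchmarks, priced $(p^\downarrow,p_2)$ and $(p^\uparrow,p_2)$, where
$$p^\downarrow=p_1-\frac d{\eta_0},\qquad p^\uparrow=p_1+\frac{\hat p_1+d-p_1}{1-\eta_0}>\hat p_1.$$
At this node,
$$W(u',z)=\rho-p_2z+\max\big\{du'/\eta_0,\ \ p^\uparrow-\hat p_1-(p^\uparrow-p_1)u'\big\}.$$
The first entry increases, the second decreases, and both equal $d$ at $u'=\eta_0$. So the node has value at least $\rho+d-p_1u-p_2z$, with equality for $u\ge\eta_0$.

The replacement thus never lowers a value, and it preserves the regret of any policy that brings at least $\eta_0$ to the leaf. After all replacements, (B.1) still holds, with equality for $u\ge\eta$. The bounds on size and time follow from Lemma 3.

**Property (i).** First, $p^\downarrow\ge p-3\sigma C/\eta_0=p-\eta$. Next, $\hat p_1+d\le\rho+d\le\hat p+\eta$, and
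$$\hat p_1+d-p_1\le\hat p-p+3\sigma C\le1.$$
Since $\ell\ge1$, it follows that
$$p^\uparrow=\hat p_1+d+\frac{\eta_0}{1-\eta_0}(\hat p_1+d-p_1)\le\hat p+2\eta.$$
Also $5\sigma A\le\eta$, which bounds the prices of good 2.

**Property (ii).** The single leaf gives $G\ge\hat p$ everywhere. For $z\le2$, the second entry of (B.1) is at least $H\ge2-z$.

**Property (iii).** If $z\le Z$ and $t$ is unmarked, then $\psi(t)=0$. For $u\ge\eta$, (B.1) becomes
$$G(u,z)=\hat p+\sigma\big(u/Z+(H+\varphi_0(t))_+\big),$$
which strictly increases in $u$.

At $z=Z$ one has $H+\varphi_0(t)\le-2AZ+A<0$, so the single leaf attains the maximum for $u\ge\eta$. It continues to do so for $z>Z$, because its value is constant in $z$, while the other values are nonincreasing in $z$ as good 2 has nonnegative prices. Thus $G=\hat p+\sigma u/Z$ there.

**Property (iv).** If $t\in S$ and $0<z\le2n$, then $\psi(t)=1$, $\varphi_0(t)\ge1$ and $H\ge0$. For $u\in[\eta,2n]$ one has $2u/Z\le1$, so the first entry of (B.1) attains the maximum. Hence $G(\cdot,z)$ strictly decreases on $[\eta,2n]$, and by convexity on $[0,2n]$. ∎
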